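\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Wav}{W_{\mathrm{av}}}

\title{The Optimal Exponent of the Margin Generalization Error\\
for Stable Aggregation in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sefidgaran, Chor and Zaidi bounded the margin generalization error of
distributed support vector machines by $B/(\theta K\sqrt n)$, up to
logarithms. Here $K$ clients hold $n$ samples each, $B$ bounds the features
and $\theta$ is the margin. Their proof uses one property of the aggregation,
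which we call stability: no client can move the final model by more than
$\mathcal O(1/K)$. We show that for stable aggregation this rate can be
improved, but by no power of $K$. Our main result is an example, with
identical clients and homogeneous data, whose error is within a factor
$e^{\mathcal O(\sqrt{\log K})}$ of the rate, both in expectation and with high
probability. Its server only averages the local models and projects the
result on a fixed convex set. Conversely, for large $n$ every stable algorithm
beats the rate by a factor of order $\sqrt{\log K}/\log\log K$. The projection
in the example is essential: without it, the worst-case expected error for
large $n$ is of order $B\sqrt{\log K}/(\theta K^{3/2}\sqrt n)$.
\end{abstract}

\section{Introduction}

Margin bounds explain why linear classifiers can generalize in any dimension.
They compare the population risk with the fraction of training samples whose
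margin is below some $\theta>0$. For centralized learning, such bounds have
been obtained from Rademacher complexity \cite{BM02}, Gaussian perturbations
\cite{McA03} and random projections \cite{GKL20}, and their optimal form is now
known \cite{GKL20,LS25}.

Less is known when the data are split among $K$ clients. Following the
information-theoretic analyses of \cite{YDP20,BDP22}, Sefidgaran, Chor and
Zaidi \cite{SCZ22} observed that a single local model can be compressed very
coarsely, because its effect on the aggregated model is of order $1/K$. For
distributed support vector machines (DSVM) with arbitrary local algorithms,
this gives the rate $B/(\theta K\sqrt n)$ up to logarithms, a factor $\sqrt K$
below the centralized rate. The approach has since been extended to several
rounds \cite{SCZW24}, and to heterogeneous data and small empirical risks
\cite{KCSZ25}. To our knowledge, no lower bound on the DSVM margin error has
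been published, and no worst-case upper bound goes below
$B/(\theta K\sqrt n)$. The property used in \cite{SCZ22} is a client-level form
of uniform argument stability \cite{LLNT17}. Lower bounds for uniformly stable
algorithms exist \cite{LL20}, but they use the same real-valued loss in the two
risks. They do not address the main difficulty here: every training sample
with margin in $[0,\theta)$ counts as an empirical error, and thus
\emph{lowers} the generalization error.

In this work, we determine the best exponent of $K$ that stability can give.
Write $\beta=B/(K\theta)$. For large $K$, $\beta\ge e^{C\sqrt{\log K}}$ and
$n\ge\beta^2\log K$, Theorems~\ref{th:lower} and~\ref{th:upper} show that
\begin{equation}\label{eq:summary}
e^{-C\sqrt{\log K}}\,\frac{\beta}{\sqrt n}
\;\le\;\sup\E[\gen_\theta]\;\le\;
C\,\frac{\log\log K}{\sqrt{\log K}}\,\frac{\beta}{\sqrt n},
\end{equation}
where the supremum is over dimensions, data distributions and stable
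algorithms. Hence the exponent in \cite{SCZ22} is optimal for this class,
although a loss that grows with $K$ is unavoidable in any example. The lower
bound already holds when the server projects the average on a convex set, a
standard step in constrained federated optimization \cite{YZR21}. As a
by-product of the upper bound, we also find the order of the error for the
plain average. It is smaller by a factor $K^{1/2-o(1)}$, even though a
projection never increases distances.

\paragraph{Notation.}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean
norm. We write $[u]_a^b$ for the point of $[a,b]$ closest to $u$, and $\avg_i$
for the arithmetic mean over $i$. The tuple $\xi_{1:K}$ without its $i$-th entry
is $\xi_{-i}$. The Euclidean projection on a closed convex set $\mathcal C$ is
$\Pi_{\mathcal C}$. Mutual information and relative entropy are denoted by $I$
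and $D_{KL}$. The letters $c$ and $C$ stand for positive absolute constants,
which may change from line to line.

\section{Preliminaries and problem setup}

Let $\mu$ be a distribution of $Z=(X,Y)\in\R^d\times\{-1,+1\}$ with
$\|X\|\le B$. Client $i\in[K]$ holds a dataset
$S_i=(Z_{i,1},\dots,Z_{i,n})\sim\mu^{\otimes n}$. Let $\xi_i$ consist of $S_i$
and the private randomness of this client. The variables $\xi_1,\dots,\xi_K$ are
independent. For a final model $\Wb\in\R^d$, the margin generalization error is
\[
\gen_\theta=\mu\big\{(x,y):y\langle x,\Wb\rangle<0\big\}
-\frac1{nK}\sum_{i\in[K]}\sum_{j\in[n]}
\one\big\{Y_{i,j}\langle X_{i,j},\Wb\rangle<\theta\big\}.
\]
In the DSVM model of \cite{SCZ22}, client $i$ computes from $\xi_i$ an
arbitrary vector $W_i$ with $\|W_i\|\le1$. Put
\[
\Wav=\frac{W_1+\dots+W_K}{K},\qquad \beta=\frac{B}{K\theta}.
\]

\begin{theorem}[{\cite[Theorem~5]{SCZ22}}]\label{th:source}
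If $\Wb=\Wav$, then with probability at least $1-\delta$,
\[
\gen_\theta\le\mathcal O\left(\frac1{nK^{3/2}}+
\sqrt{\frac{\beta^2\log(nK^{3/2})\log\max\{1/\beta,2\}+\log(1/\delta)}{n}}
\right).
\]
The same bound without $\log(1/\delta)$ holds for $\E[\gen_\theta]$.
\end{theorem}

\paragraph{Problem setup.}
We call an algorithm \emph{stable} if $\Wb$ is a function of $\xi_{1:K}$ that
moves by at most $2/K$ when one $\xi_i$ is changed. \emph{Plain averaging},
$\Wb=\Wav$, is stable. So is \emph{projected averaging},
$\Wb=\Pi_{\mathcal C}(\Wav)$, where $\mathcal C$ is a closed convex subset of
the unit ball that is fixed before the data are drawn. We ask how large
$\gen_\theta$ can be for these algorithms. As in Theorem~\ref{th:source}, the
dimension is not restricted.

\begin{remark}
The proof of Theorem~\ref{th:source} covers projected averaging. It only needs
that, for each $i$, $\Wb=M_i+W_i'/K$, where $M_i$ is a function of the other
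local models and $\|W_i'\|\le1$. Here one takes
$M_i=\Pi_{\mathcal C}(\Wav-W_i/K)$. Our proofs do not use this remark.
\end{remark}

\begin{remark}\label{rem:small}
If $\beta\le1/2$, every stable algorithm has $\E[\gen_\theta]\le0$. Indeed,
resampling $\xi_i$ gives a model that is independent of $S_i$ and has the law
of $\Wb$. Its margins differ from those of $\Wb$ by at most $2B/K\le\theta$,
so every sample it misclassifies has margin below $\theta$ under $\Wb$.
\end{remark}

\section{Bounds for stable aggregation}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C,K_0>0$ such that the following holds for all
$K\ge K_0$, $n\ge1$ and $\beta\ge e^{C\sqrt{\log K}}$. There exist a dimension
$d$, a distribution $\mu$, one deterministic local algorithm used by all
clients, and a convex polytope $\mathcal C$ in the unit ball, for which
$\Wb=\Pi_{\mathcal C}(\Wav)$ satisfies both statements below.
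\begin{itemize}
\item[i)] With probability at least $1-e^{-c\sqrt{\log K}}$,
\[
\gen_\theta\ge e^{-C\sqrt{\log K}}\min\Big\{1,\frac{B}{\theta K\sqrt n}\Big\}.
\]
\item[ii)] The same lower bound holds for $\E[\gen_\theta]$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:prLower}. Taking for instance $\beta=K$ and
$n=K^4$, we see that for projected averaging neither part of
Theorem~\ref{th:source} can be improved by a factor $K^{-\epsilon}$, for any
$\epsilon>0$.

We describe the idea informally. An error of order $\beta/\sqrt n$ arises when
the model fits the label noise on about $\beta^2K$ points. Since this gain is
small for large $n$, almost no margin may fall in $[0,\theta)$, and the scores
must be rounded away from zero. Rounding each score separately is too
unstable. One client would then flip about $\beta^2\sqrt K$ orthogonal scores,
whereas stability allows only about $\beta^2$ flips.

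We therefore place the points at the leaves of a forest, and use one feature
per node. The score of a point is the sum of the weights on its path, minus an
offset. Weights near the leaves vary gradually with the data. Whenever such a
weight is fractional, a weight above it is zero, which moves all affected
scores below $-\theta$. Higher weights must react faster to the data, but there
are fewer of them. To balance these two effects, siblings are switched on and
off jointly, by correlated sampling with exponential clocks \cite{BNS13}. For
$b$ siblings this multiplies the speed by $\mathcal O(\sqrt b)$ instead of $b$.
This square-root saving is the one behind the rounding schemes of
\cite{BHH08,KORW08}. What we add is the recursion, in which each level hides
the transitions of the level below. Taking both the depth and $\log b$ of order
$\sqrt{\log K}$ gives the stated loss.

\begin{remark}
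The map $\Pi_{\mathcal C}$ is a gradient step of length one on the convex,
$1$-smooth function $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$. Thus
Theorem~\ref{th:lower} also applies to two rounds of plain averaging, where the
second round is a non-expansive local step that reads no data.
\end{remark}

\subsection{Upper bound}

The next result shows that the factor $e^{-C\sqrt{\log K}}$ in
Theorem~\ref{th:lower}(ii) cannot be replaced by a constant.

\begin{theorem}\label{th:upper}
For $K\ge16$, every stable algorithm satisfies
\[
\E[\gen_\theta]\le C\log\log K
\left(\frac{\beta}{\sqrt{n\log K}}+\frac{\beta^2}{n}\right).
\]
\end{theorem}

The first term dominates when $n\ge\beta^2\log K$, which gives
\eqref{eq:summary}. The proof, in Appendix~\ref{sec:prUpper}, has two steps.
First, if the model is nearly a sum of contributions from $k$ independent
groups of clients, the rate improves by almost $\sqrt k$. The reason is that a
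bounded loss cannot be strongly correlated with each of $k$ independent
variables. Second, every stable algorithm is nearly additive for some size of
the groups, by a pigeonhole argument over scales.

The first step combines several known tools. We use Gaussian test channels as
in \cite{McA03}, and the information carried by a single sample as in
\cite{BZV20}. We reveal independent observations until one more adds little
information, as in correlation rounding \cite{BRS11}. Following \cite{LS25}, we
bound the effect of the distortion by Rademacher contraction.

\section{Plain averaging}

The plain average is exactly additive, so the first step above applies with
$k=K$.

\begin{proposition}\label{pr:plain}
If $\Wb=\Wav$, then
\[
\E[\gen_\theta]\le
C\left(\beta\sqrt{\frac{\log(2K)}{nK}}+\frac{\beta^2\log(2K)}{n}\right).
\]
Conversely, if $K\ge4$, $\beta\ge4$ and $n\ge\beta^2K\log K$, there are a
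distribution and a local algorithm for which plain averaging has
$\E[\gen_\theta]\ge c\beta\sqrt{\log(K)/(nK)}$.
\end{proposition}

This is proved in Appendix~\ref{sec:prPlain}. The two bounds match in the
range of the second one. In that range, and under the assumptions of
Theorem~\ref{th:lower}, one projection at the server multiplies the worst-case
expected error by $K^{1/2-o(1)}$.

\section{Concluding remarks}

The $1/K$ influence of each client yields the rate $K^{-1-o(1)}$ for the margin
generalization error, and no better. The faster rate of plain averaging comes
from additivity and can be lost under a convex projection. Like
Theorem~\ref{th:source}, our results concern arbitrary local algorithms. The
examples use random labels and a large dimension, and they say nothing about a
particular SVM solver. We leave open (i) the exact subpolynomial factor in
\eqref{eq:summary}, and (ii) the range $1/2<\beta<e^{C\sqrt{\log K}}$ between
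Remark~\ref{rem:small} and Theorem~\ref{th:lower}.

\clearpage
\appendix
\begin{center}\large\textbf{Appendices}\end{center}
Appendix~\ref{sec:background} states the known results that we use.
Appendix~\ref{sec:proofs} proves the results of the main text, and then the
lemmas introduced along the way.

\section{Background results}\label{sec:background}

Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.
\begin{itemize}
\item[(F1)] \emph{Extension} \cite{Kir34}. A Lipschitz map from a subset of a
Euclidean space to a Euclidean space extends to the whole space with the same
Lipschitz constant.
\item[(F2)] \emph{Matrix Bernstein inequality} \cite{Tro12}. Let $A_j$ be
independent centered $d_1\times d_2$ matrices of operator norm at most $1$. If
$\sum_j\E A_jA_j^\top$ and $\sum_j\E A_j^\top A_j$ have operator norm at most
$v$, then
$\Prob(\|\sum_jA_j\|_{\rm op}\ge t)\le(d_1+d_2)\exp\big(-\frac{t^2/2}{v+t/3}\big)$.
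\item[(F3)] \emph{Contraction with an offset} \cite{MZ03}. If
$|f_j(v)-f_j(v')|\le|h_j(v)-h_j(v')|$ for all $j,v,v'$, then for every real
function $q$,
$\E\sup_v[q(v)+\sum_j\varepsilon_jf_j(v)]\le
\E\sup_v[q(v)+\sum_j\varepsilon_jh_j(v)]$.
\item[(F4)] \emph{Sudakov minoration for signs} \cite{Tal14}. If the vectors
$t_1,\dots,t_r$ have entries in $[-1,1]$ and pairwise distances at least $a$,
then $\E\max_l\langle\varepsilon,t_l\rangle\ge c\min\{a\sqrt{\log r},a^2\}$.
\item[(F5)] \emph{Information inequalities.} The total variation distance
between $P$ and $Q$ is at most $\sqrt{D_{KL}(P\|Q)/2}$, and
$\int(\sqrt{dP}-\sqrt{dQ})^2\le D_{KL}(P\|Q)$. For independent
$Z_1,\dots,Z_N$ and any $O$, $\sum_jI(Z_j;O)\le I(Z_{1:N};O)$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:prLower}

Let $L$ be the largest integer such that $D:=2^{L(L+8)}\le K$. Then $L$ is of
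order $\sqrt{\log K}$, and $K\le2^{2L+9}D$. Put $b=2^L$ and take a forest of
$256^L$ complete $b$-ary trees of height $L$. Its leaves are indexed by $[D]$.
Let $\mathcal N$ be the set of non-root nodes, so that $|\mathcal N|\le2D$. For
a leaf $j$, let $\pi_j$ be the set of the $L$ non-root nodes on the path from
$j$ to its root. The core of the construction is the following lemma, proved
in Appendix~\ref{sec:prRound}.

\begin{lemma}\label{lem:round}
There is a random map $F\colon\R^D\to[0,1]^{\mathcal N}$ with these properties.
\begin{itemize}
\item[a)] For all $y$ and $j$, the sum $\sum_{u\in\pi_j}F_u(y)$ either equals
$L$ or is at most $L-1$. In the first case we call $j$ \emph{active} at $y$.
\item[b)] A leaf $j$ can be active only if $y_j>0$. For fixed $y$, it is active
with probability at least $11^{-L}\sin^2([y_j]_0^1)$, and the sets of active
leaves in different trees are independent.
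\item[c)] For fixed $y,y'$ and $s\ge0$, with probability at least $1-Le^{-s}$,
\[
\|F(y)-F(y')\|^2\le C_0^L\big(1+s+\|y-y'\|^2\big),
\]
where $C_0$ is an absolute constant.
\end{itemize}
\end{lemma}

\paragraph{Step 1: data and messages.}
Set
\begin{gather*}
\Lambda=C_0^L(1+3\log K+9\log^2K),\qquad
\gamma=\frac1{2\sqrt{2\Lambda+1}},\\
m=\min\Big\{n,\Big\lfloor\frac{\gamma^2\beta^2}{64(L+1)}\Big\rfloor\Big\},
\qquad\alpha=\sqrt{\frac{nK}{mD}}.
\end{gather*}
We have $\Lambda\le C^L$, so the assumption on $\beta$ gives $m\ge1$. Also
$\alpha\ge1$.

A sample consists of a uniform pair $(p,j)\in[m]\times[D]$ and an independent
uniform label. We call $p$ its \emph{block}. Distinct feature vectors are
assigned to the pairs in Step~4. Let $T_{i,p}\in\mathcal M:=\{-n,\dots,n\}^D$
be the vector whose $j$-th entry is the sum of the labels that client $i$ sees
at $(p,j)$. Let $h_p\in\mathbb Z_{\ge0}^{\mathcal M}$ be the histogram of
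$T_{1,p},\dots,T_{K,p}$. For any histogram $h$, put
$y(h)=\alpha^{-1}\sum_{x\in\mathcal M}h(x)\,x$, and write $y_p=y(h_p)$.

\paragraph{Step 2: insensitivity to deletions.}
Call a histogram $h$ of total mass $K$ \emph{good} if
\begin{equation}\label{eq:good}
\|F(y(h))-F(y(h'))\|^2\le\Lambda\|h-h'\|_1
\quad\text{for all integer vectors }0\le h'\le h.
\end{equation}
Controlling deletions only, and then extending from the good inputs, is a
device from differential privacy \cite{RS16}. We claim that, if $F$ is
independent of the data, then
\begin{equation}\label{eq:bad}
\Prob(h_p\text{ is not good})\le(2L+2)/K^2 .
\end{equation}

Let $\mathsf T$ be the $D\times K$ matrix with columns $T_{i,p}$. It is a sum of
$nK$ independent centered matrices, each with at most one non-zero entry, equal
to $\pm1$. The two variance matrices in (F2) are $\alpha^2\mathrm I_D$ and
$(n/m)\mathrm I_K$, and $n/m\le\alpha^2$. For $t=\alpha u$ with $u\ge6$, the
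exponent in (F2) is at least $u$ in absolute value, because $\alpha\ge1$. Hence
$\|\mathsf T\|_{\rm op}\le3\alpha\log K$ with probability at least $1-2/K^2$.

Fix data for which this holds. Deleting any $k\ge1$ clients changes $y_p$ by a
vector of squared norm at most $9k\log^2K$. By Lemma~\ref{lem:round}(c) with
$s=3k\log K$, the corresponding inequality in \eqref{eq:good} fails with
probability at most $LK^{-3k}$. There are at most $K^k$ such deletions, and
summing over $k$ proves \eqref{eq:bad}.

\paragraph{Step 3: correlation with the labels.}
Each $y_{p,j}$ is symmetric, with variance $1$ and fourth moment at most
$3+\alpha^{-2}\le4$. The Paley--Zygmund inequality gives
$\Prob(y_{p,j}\ge1/2)\ge9/128$. Let $f(u)=[u]_0^1\sin^2([u]_0^1)$ and
$\bar f=\avg_jf(y_{p,j})$. Then $\E\bar f\ge c_0$ for an absolute constant
$c_0>0$.

The function $f$ is $2$-Lipschitz. Resampling one sample affects block $p$ with
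probability at most $2/m$, and changes $\bar f$ by at most $4/(\alpha D)$. The
Efron--Stein inequality thus gives $\operatorname{Var}\bar f\le16/D$, so that
$\Prob(\bar f<c_0/2)\le C/D$. Now let
\[
Q_p=\frac1D\sum_{j\in[D]}[y_{p,j}]_0^1\,\one\{j\text{ is active at }y_p\},
\qquad q=\frac{c_0}{4}\,11^{-L}.
\]
Given the data, $Q_p$ is an average of $256^L$ independent variables in
$[0,1]$, one per tree, and its mean is at least $11^{-L}\bar f$. If
$\bar f\ge c_0/2$, Chebyshev's inequality bounds the conditional probability of
$Q_p<q$ by $C(121/256)^L\le C2^{-L}$.

Say that block $p$ \emph{succeeds} if $h_p$ is good and $Q_p\ge q$. We have
shown that it fails with probability at most $C2^{-L}$. Fix a realization of
$F$ for which this bound holds over the data alone. The same realization works
for all blocks, since the $h_p$ have the same law. From now on $F$ is
deterministic.

\paragraph{Step 4: the algorithm.}
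Let $h,h'$ be good. Applying \eqref{eq:good} to each of them and to their
entrywise minimum gives
\[
\|F(y(h))-F(y(h'))\|\le2\sqrt{\Lambda\|h-h'\|_1/2}
\le\sqrt{2\Lambda}\,\|h-h'\|,
\]
because $h-h'$ has integer entries. Extend $h\mapsto F(y(h))$ from the good
histograms by (F1), and clip each coordinate to $[0,1]$. Call the resulting
$\sqrt{2\Lambda}$-Lipschitz map $\widetilde F$. On histograms of mass $K$,
define
\[
\Psi(h)=\Big(\widetilde F(h),\ \tfrac12-L-\one\{h\text{ is not good}\}\Big)
\in\R^{\mathcal N}\times\R .
\]
Distinct histograms are at distance at least $1$, so $\Psi$ is
$\sqrt{2\Lambda+1}$-Lipschitz. Moreover, $\|\Psi\|^2\le2D+(L+1)^2\le K^2$.

Let $\R^d=\mathcal E_1\oplus\mathcal E_2\oplus\R$, with
$\mathcal E_1=(\R^{\mathcal M})^m$ and
$\mathcal E_2=(\R^{\mathcal N}\times\R)^m$. The feature vector $x_{p,j}$ of the
pair $(p,j)$ equals $B(\one_{\pi_j},1)/\sqrt{L+1}$ in the $p$-th factor of
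$\mathcal E_2$, and is zero elsewhere. Its norm is $B$. With
$(e_x)_{x\in\mathcal M}$ the standard basis of $\R^{\mathcal M}$, client $i$
outputs
\[
W_i=\frac1{2\sqrt m}\big(e_{T_{i,1}},\dots,e_{T_{i,m}}\big)\in\mathcal E_1,
\qquad\text{so that}\qquad
\Wav=\frac{(h_1,\dots,h_m)}{2K\sqrt m}.
\]
On the finite set $\Omega$ of possible values of $\Wav$, define
\[
\Phi(\Wav)=\frac{\gamma}{2K\sqrt m}\big(\Psi(h_1),\dots,\Psi(h_m)\big)
\in\mathcal E_2.
\]
This map is $\frac12$-Lipschitz, and $\|w\|,\|\Phi(w)\|\le\frac12$ for
$w\in\Omega$. We take for $\mathcal C$ the polytope given by the next lemma,
proved in Appendix~\ref{sec:prProj}.

\begin{lemma}\label{lem:proj}
Let $\Omega\subset\mathcal E_1$ be finite and let
$\Phi\colon\Omega\to\mathcal E_2$ be $\frac12$-Lipschitz, with
$\|w\|,\|\Phi(w)\|\le\frac12$ on $\Omega$. There is a convex polytope
$\mathcal C$ in the unit ball of $\mathcal E_1\oplus\mathcal E_2\oplus\R$ such
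that the $\mathcal E_2$-component of $\Pi_{\mathcal C}(w,0,0)$ is $\Phi(w)/2$
for all $w\in\Omega$.
\end{lemma}

\paragraph{Step 5: the generalization error.}
By construction,
\[
\langle x_{p,j},\Wb\rangle=\frac{\gamma B}{4K\sqrt{m(L+1)}}
\Big(\sum_{u\in\pi_j}\widetilde F_u(h_p)-L+\tfrac12
-\one\{h_p\text{ is not good}\}\Big).
\]
The bracket equals $\frac12$ if $h_p$ is good and $j$ is active at $y_p$.
Otherwise it is at most $-\frac12$: this follows from
Lemma~\ref{lem:round}(a) if $h_p$ is good, and from $\widetilde F_u\le1$ if it
is not. By the choice of $m$, all scores have absolute value at least $\theta$.

Let $s_{p,j}$ be the sign of the score. The population risk is $\frac12$, and
the empirical margin risk is
$\frac12-\frac{\alpha}{2nK}\sum_{p,j}s_{p,j}y_{p,j}$. Active leaves have
$y_{p,j}>0$, and therefore
\[
\alpha\gen_\theta=\frac1{2mD}\sum_{p,j}s_{p,j}y_{p,j}
\ge q\avg_p\one\{p\text{ succeeds}\}-\Xi,
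\qquad\Xi=\frac1{2mD}\sum_{p,j}y_{p,j}.
\]
The variable $\Xi$ has mean zero and variance $1/(4mD)$. For large $K$, this
gives $\E[\gen_\theta]\ge q/(2\alpha)$. By Markov's inequality, at least half
of the blocks succeed with probability at least $1-C2^{-L}$. By Chebyshev's
inequality and $D\ge256^L$, we have $\Prob(\Xi>q/4)\le C2^{-L}$. Hence
$\gen_\theta\ge q/(4\alpha)$ with probability at least $1-C2^{-L}$. Finally,
\[
\frac q\alpha=q\sqrt{\frac DK\cdot\frac mn}
\ge C^{-L}\min\Big\{1,\frac\beta{\sqrt n}\Big\}.
\]
This proves both parts. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:prUpper}

From here on, identify a sample $(X,Y)$ with the vector $Z=YX/B$ in the unit
ball, and put $V=(B/\theta)\Wb$. The two risks then count the events
$\langle V,Z\rangle<0$ and $\langle V,Z\rangle<1$. Changing one $\xi_i$ moves
$V$ by at most $2\beta$. We use the following lemma, proved in
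Appendix~\ref{sec:prGroups}. Its parameter $r$ measures how far $V$ is from
being additive.

\begin{lemma}\label{lem:groups}
Let $\xi_1,\dots,\xi_k$ be independent, each containing $N$ i.i.d.\ samples from
a common distribution on the unit ball. Let $V$ be a bounded $\R^d$-valued
function of $\xi_{1:k}$. Put
\begin{gather*}
U_i=\E[V|\xi_i]-\E V,\qquad R_i=V-\E[V|\xi_{-i}]-U_i,\\
a=\frac1N\avg_i\E\|U_i+R_i\|^2,\qquad r=\frac1N\avg_i\E\|R_i\|^2 .
\end{gather*}
Let $Z$ be a fresh sample and $Z_i$ a uniformly chosen sample of $\xi_i$. Then
\[
\Prob(\langle V,Z\rangle<0)-\avg_i\Prob(\langle V,Z_i\rangle<1)
\le C\sqrt{(a/k+r)\log(2k)}+Ca\log(2k).
\]
\end{lemma}

Let $k=\lceil\log K\rceil$ and $H=\lfloor\log K/\log k\rfloor$. For
$0\le\ell\le H$, let $A$ be a uniformly random set of $k^\ell$ clients, and put
\[
v_\ell=\frac1{nk^\ell}\,\E_A\,\E\big\|V-\E[V\mid(\xi_i)_{i\notin A}]\big\|^2 .
\]
Stability gives $v_0\le2\beta^2/n$.

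Fix $\ell<H$. Choose $k^{\ell+1}$ clients at random and split them at random
into $k$ groups of size $k^\ell$. Condition on this choice and on the $\xi_i$
of all other clients. Apply Lemma~\ref{lem:groups} to the $k$ groups, with
$N=nk^\ell$. Averaged over the conditioning, its left-hand side is
$\E[\gen_\theta]$, and $\E a=v_\ell$.

To bound $r$, let $V=\sum_{G\subseteq[k]}V_G$ be the orthogonal (Hoeffding)
decomposition with respect to the groups, under the conditional law. Then
$U_i=V_{\{i\}}$ and $U_i+R_i=\sum_{G\ni i}V_G$. Under this law,
\[
kNr=\sum_{|G|\ge2}|G|\,\E\|V_G\|^2
\le2\sum_{G\ne\emptyset}(|G|-1)\E\|V_G\|^2
=2\big(kNa-\E\|V-\E V\|^2\big).
\]
Averaging over the conditioning gives $\E r\le2(v_\ell-v_{\ell+1})$. In
particular, $v_\ell$ is non-increasing, and some $\ell<H$ has $\E r\le2v_0/H$.
For this $\ell$, Jensen's inequality yields
\[
\E[\gen_\theta]\le C\sqrt{v_0\Big(\frac1k+\frac2H\Big)\log(2k)}+Cv_0\log(2k).
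\]
It remains to use $H\ge c\log K/\log\log K$ and $\log(2k)\le C\log\log K$. \qed

\subsection{Proof of Proposition~\ref{pr:plain}}\label{sec:prPlain}

For plain averaging, $V=\beta\sum_iW_i$. The upper bound is
Lemma~\ref{lem:groups} with $k=K$, $N=n$, $a\le\beta^2/n$ and $r=0$.

For the lower bound, let $m=\lfloor\beta^2/16\rfloor$, and take orthonormal
vectors $e_0$ and $e_{p,j}$, $(p,j)\in[m]\times[K]$. Let $X$ be uniform on the
points $B(e_0+e_{p,j})/\sqrt2$, with an independent uniform label. Let
$T_{i,p,j}$ be the sum of the labels of client $i$ at $(p,j)$. In each block
$p$, client $i$ \emph{marks} an index $j(i,p)$ that maximizes $T_{i,p,j}$,
breaking ties uniformly. It outputs
\[
W_i=\frac1{\sqrt{2m}}\Big(\sum_{p\in[m]}e_{p,j(i,p)}-\frac{e_0}{2K}\Big),
\]
which has norm at most $1$. A point with $t$ marks has score
$B(t-\frac12)/(2K\sqrt m)$, of absolute value at least $\theta$. As in Step~5
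above, and since $\E T_{i,p,j}=0$,
\[
\E[\gen_\theta]
=\frac1{nK}\sum_{i,p,j}\E\big[T_{i,p,j}\one\{(p,j)\text{ has a mark}\}\big]
=\frac mn\Big(1-\frac1K\Big)^{K-1}\E\max_jT_{1,1,j}.
\]
The last equality holds because the marks of the other clients are uniform and
independent of $\xi_i$.

Each point receives $\lambda=n/(mK)\ge16\log K$ samples of client $1$ on
average. By the inequalities of Chebyshev and Markov, with probability at least
$\frac12$, at least $K/2$ points of block $1$ receive at least $\lambda/2$
samples each. Condition on the feature vectors. The expected maximum is always
non-negative, and on this event it is at least $c\sqrt{\lambda\log K}$ by (F4).
Thus $\E[\gen_\theta]\ge c\sqrt{m\log(K)/(nK)}$, and $m\ge\beta^2/32$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:prRound}

We first describe what happens at one node. For $\phi\in[0,1]^b$, let $P_\phi$
be the law of $b$ independent bits with means $\sin^2\phi_1,\dots,\sin^2\phi_b$.
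Take independent standard exponential variables $E_\zeta$, $\zeta\in\{0,1\}^b$,
called clocks. Put
\[
\rho_\zeta(\phi)=\frac{P_\phi(\zeta)}{E_\zeta},\qquad
G_\zeta(\phi)=\log\frac{\rho_\zeta(\phi)}{\max_{\zeta'\ne\zeta}\rho_{\zeta'}(\phi)}
\in[-\infty,\infty],\qquad
g_\zeta(\phi)=[G_\zeta(\phi)]_0^2 .
\]
The \emph{winner} is a maximizer of $\rho_\zeta$, with ties broken in a fixed
order. It has positive probability under $P_\phi$. The vector $g=(g_\zeta)$ is
continuous in $\phi$, and only the entry of the winner can be non-zero. Since
$1/\rho_\zeta$ is exponential with rate $P_\phi(\zeta)$,
\[
\Prob(G_\zeta\ge s)=\frac{e^{-s}P_\phi(\zeta)}{e^{-s}P_\phi(\zeta)+1-P_\phi(\zeta)},
\qquad s\in\R .
\]
In particular,
\begin{equation}\label{eq:race}
\Prob(G_\zeta\ge2)\ge e^{-2}P_\phi(\zeta),\qquad
\Prob(G_\zeta\ge-2)\le e^{2}P_\phi(\zeta).
\end{equation}
The next estimate, whose constant does not depend on $b$, is proved in
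Appendix~\ref{sec:prRace}.

\begin{lemma}\label{lem:race}
For all $\phi,\phi'\in[0,1]^b$, we have
$\E\|g(\phi)-g(\phi')\|^2\le60\|\phi-\phi'\|^2$.
\end{lemma}

Now give each internal node of the forest its own independent clocks. For
$y\in\R^D$, we assign angles from the leaves upwards. A leaf $j$ has angle
$\phi_j=[y_j]_0^1$. An internal node $v$ runs the procedure above on the angles
of its children, and obtains a winner $\zeta^v$ and a vector $g^v$. Its angle
and its amplitude are
\[
\phi_v=\big[\|g^v\|_\infty-1\big]_0^1,\qquad a_v=\big[\|g^v\|_\infty\big]_0^1,
\]
except that $a_v=1$ if $v$ is a root. Note that $\phi_v>0$ implies $a_v=1$. For
a node $u$ with parent $v$, define $F_u(y)=a_v\zeta^v_u$.

\paragraph{Part a.}
Let $j=u_0,u_1,\dots,u_L$ be the path from $j$ to its root, and let
$\iota_\ell=\zeta^{u_\ell}_{u_{\ell-1}}$ for $\ell\in[L]$. If some $\iota_\ell$
is zero, the path sum is at most $L-1$. Suppose that all are equal to one.
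Winners have positive probability, so $\phi_{u_\ell}>0$ for all $\ell<L$. Then
$a_{u_1}=\dots=a_{u_L}=1$, and the path sum is $L$.

\paragraph{Part b.}
We have just seen that $j$ is active exactly when $\iota_1\cdots\iota_L=1$, and
that this forces $y_j>0$. Condition on the clocks at heights below $\ell$. Sum
the first inequality of \eqref{eq:race} over the words $\zeta$ whose bit at
$u_{\ell-1}$ is one. This shows that $\iota_\ell=1$ and $\phi_{u_\ell}=1$ hold
together with conditional probability at least $e^{-2}\sin^2\phi_{u_{\ell-1}}$.
Since $e^{-2}\sin^21>1/11$,
\[
\E\big[\iota_1\cdots\iota_\ell\sin^2\phi_{u_\ell}\big]
\ge\tfrac1{11}\E\big[\iota_1\cdots\iota_{\ell-1}\sin^2\phi_{u_{\ell-1}}\big].
\]
Iterating gives the probability bound. Different trees use independent clocks.

\paragraph{Part c.}
Let $\Delta$ denote the difference between the values at $y$ and at $y'$. Let
$y_v$ be the restriction of $y$ to the leaves below $v$. We have
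$|\Delta\phi_v|\le\|\Delta g^v\|$, and the clocks of $v$ are independent of the
angles of its children. Lemma~\ref{lem:race} and induction give
$\E\|\Delta g^v\|^2\le60^\ell\|\Delta y_v\|^2$ for $v$ at height $\ell$.

If $v$ is not a root, then $a_v\zeta^v=\sum_\zeta[g^v_\zeta]_0^1\,\zeta$. At
most two terms of this sum differ between $y$ and $y'$. Hence
$X_v:=\|\Delta(a_v\zeta^v)\|^2/b$ lies in $[0,1]$ and is at most
$2\|\Delta g^v\|^2$. At a fixed height, the $X_v$ are independent and the sets
of leaves are disjoint. Using $e^x\le1+2x$ on $[0,1]$, we obtain for the sum
over that height
\[
\E\exp\Big(\sum_vX_v\Big)\le\exp\big(4\cdot60^L\|y-y'\|^2\big).
\]
Apply Markov's inequality and a union bound over the heights. The children of
the roots account for $2^{9L}$ further coordinates. Thus, with probability at
least $1-Le^{-s}$,
\[
\|\Delta F\|^2\le2^{9L}+bL\big(4\cdot60^L\|y-y'\|^2+s\big).
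\]
Since $b=2^L$, this is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}\label{sec:prProj}

Let $\tau(w)=(1+\|w\|^2-\|\Phi(w)\|^2)^{1/2}\ge\sqrt3/2$. On $\Omega$, the
function $\tau^2$ is $\frac32$-Lipschitz, so $\tau$ is
$\frac{\sqrt3}2$-Lipschitz. Therefore $\Theta=(\Phi,\tau)$ is $1$-Lipschitz,
and $\|\Theta(w)\|^2-\|w\|^2=1$.

Put $z(w)=\frac12(w,\Theta(w))$, which has norm less than $1$, and let
$\mathcal C$ be the convex hull of $z(\Omega)$. For $w,w'\in\Omega$,
\begin{align*}
4\big\langle(w,0,0)-z(w),\,z(w')-z(w)\big\rangle
&=\langle w,w'-w\rangle-\langle\Theta(w),\Theta(w')-\Theta(w)\rangle\\
&=\tfrac12\big(\|\Theta(w')-\Theta(w)\|^2-\|w'-w\|^2\big)\le0 .
\end{align*}
The second equality uses that $\|\Theta(w)\|^2-\|w\|^2$ is constant. By
linearity, the inequality holds with any point of $\mathcal C$ in place of
$z(w')$. This characterizes $z(w)$ as $\Pi_{\mathcal C}(w,0,0)$. \qed

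\subsection{Proof of Lemma~\ref{lem:groups}}\label{sec:prGroups}

Let $M$ be the inner product of $V$ with a test point. We write $\Prob_0,\E_0$
when the test point is $Z$, and $\Prob_i,\E_i$ when it is $Z_i$. For a bounded
function $f$, put $\Gamma(f)=\E_0f(M)-\avg_i\E_if(M)$. Set
\[
\kappa=\frac1{16},\qquad\sigma=\frac{\kappa}{2\sqrt{\log(2k)}},\qquad
J=\frac{2a}{\sigma^2},\qquad\omega_t=\Prob_0(|M-t|\le\kappa).
\]
A standard normal variable $g$ satisfies
$\Prob(|\sigma g|>\kappa)\le(2k)^{-2}$. Let $\chi_t(u)=\Prob(u+\sigma g<t)$.

\paragraph{Step 1: Lipschitz losses.}
Let $f$ be bounded and $\mathfrak L$-Lipschitz. Condition on $\xi_{-i}$, and put
$f_v(z)=f(\langle\E[V|\xi_{-i}]+v,z\rangle)$. Let $Z_{i,1},\dots,Z_{i,N}$ be the
samples of $\xi_i$. For $\lambda>0$, symmetrization and (F3) give
\[
\E\sup_v\Big[\E_Zf_v(Z)-\avg_jf_v(Z_{i,j})-2\lambda\|v\|^2\Big]
\le2\E\sup_v\Big[\mathfrak L\avg_j\varepsilon_j\langle v,Z_{i,j}\rangle
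-\lambda\|v\|^2\Big]\le\frac{\mathfrak L^2}{2\lambda N}.
\]
Take $v=U_i+R_i$, average over $\xi_{-i}$ and $i$, and optimize over $\lambda$.
This yields
\begin{equation}\label{eq:lip}
\Gamma(f)\le2\mathfrak L\sqrt a .
\end{equation}

\paragraph{Step 2: independent summaries.}
Each occurrence of ``noise'' below is an independent Gaussian vector with mean
zero and covariance $\frac{\sigma^2}2\mathrm I_d$. Let
\[
\widehat U_i=U_i+\text{noise},\qquad O_i=(\xi_{-i},\,R_i+\text{noise}).
\]
Let $O_{i,1},O_{i,2},\dots$ be obtained like $O_i$, with the same $\xi_i$ but
with fresh copies of $\xi_{-i}$. These copies are independent for all pairs of
indices.

Suppose that $r>0$, and put $T=\lceil a/r\rceil$. The relative entropy of a
noise vector shifted by $u$, with respect to an unshifted one, is
$\|u\|^2/\sigma^2$. Hence
\[
I(\xi_i;\widehat U_i,O_{i,1:T})\le
\big(\E\|U_i\|^2+T\,\E\|R_i\|^2\big)/\sigma^2 .
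\]
Since $U_i$ and $R_i$ are orthogonal in $L^2$, (F5) gives
\[
\avg_iI(Z_i;\widehat U_i,O_{i,1:T})\le\frac{(a-r)+Tr}{\sigma^2}\le J .
\]
By the chain rule, there is an $s\in\{0,\dots,T-1\}$ such that the summaries
$\Sigma_i=(\widehat U_i,O_{i,1:s})$ satisfy
$\avg_iI(Z_i;O_{i,s+1}|\Sigma_i)\le J/T$. Replacing $O_{i,s+1}$ by $O_i$ does
not change its joint law with $(Z_i,\Sigma_i)$. Therefore
\begin{equation}\label{eq:info}
\avg_iI(Z_i;\Sigma_i,O_i)\le J,\qquad
\avg_iI(Z_i;O_i|\Sigma_i)\le2r/\sigma^2 .
\end{equation}
If $r=0$, then \eqref{eq:info} holds with $\Sigma_i=\widehat U_i$. In both
cases, $\Sigma_1,\dots,\Sigma_k$ are independent.

From $(\Sigma_i,O_i)$ one can compute
$\E[V|\xi_{-i}]+\widehat U_i+(R_i+\text{noise})$. This is $V$ plus an
independent Gaussian vector of covariance $\sigma^2\mathrm I_d$. Take its inner
product with the test point $z$, and add an independent centered normal
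variable of variance $\sigma^2(1-\|z\|^2)$. The result has the form
$\widehat M_i=M+\sigma g_i$. Under both $\Prob_0$ and $\Prob_i$, the variable
$g_i$ is standard normal and independent of $M$.

\paragraph{Step 3: smoothed thresholds.}
Fix $t$, and let $A=\one\{M<t\}$ and $A_i=\one\{\widehat M_i<t\}$. Then
$\Gamma(\chi_t)=\avg_i(\E_0A_i-\E_iA_i)$. Let $\varrho_i$ be the density of the
law of $(\Sigma_i,Z_i)$ with respect to the product of its marginals, evaluated
at $(\Sigma_i,Z)$.

Consider the law of the triple formed by $\Sigma_i$, $O_i$ and the test point.
Its relative entropy under $\Prob_i$, with respect to its law under
$\varrho_i\Prob_0$, is $I(Z_i;O_i|\Sigma_i)$. By (F5) and \eqref{eq:info},
\[
\Gamma(\chi_t)\le\avg_i\E_0[(1-\varrho_i)A_i]+\sqrt r/\sigma .
\]
Put $\eta_i=\sqrt{\varrho_i}-1$. Then $1-\varrho_i\le-2\eta_i$, and
$\avg_i\E_0\eta_i^2\le J$ by (F5). Given $Z$, the $\eta_i$ are independent.
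Moreover, $\E_0[\varrho_i|Z]=1$ implies $-2\E_0[\eta_i|Z]=\E_0[\eta_i^2|Z]$.
Separating these conditional means, we get
\[
-2\E_0\Big[A\avg_i\eta_i\Big]
\le2\E_0\Big|\avg_i\big(\eta_i-\E_0[\eta_i|Z]\big)\Big|+J
\le2\sqrt{J/k}+J .
\]
Next, $\Prob_0(A_i\ne A)\le\omega_t+1/k$. The Cauchy--Schwarz inequality gives
\[
-2\avg_i\E_0[\eta_i(A_i-A)]\le2\sqrt{J(\omega_t+1/k)}.
\]
With $\epsilon=\sqrt{J/k}+J+\sqrt r/\sigma$, we conclude that
$\Gamma(\chi_t)\le4\epsilon+2\sqrt{J\omega_t}$.

Now let $\tau=\Prob(\sigma g>\kappa)\le1/8$, and define
\[
\psi_t(u)=\frac{\chi_t([u]_{t-\kappa}^{t+\kappa})-\tau}{1-2\tau}\in[0,1].
\]
This function equals $1$ for $u\le t-\kappa$ and $0$ for $u\ge t+\kappa$. The
difference $(1-2\tau)\psi_t-\chi_t$ is constant on $[t-\kappa,t+\kappa]$.
Elsewhere its slope is at most $(2k)^{-2}/(\sigma\sqrt{2\pi})\le C/k$ in
absolute value. Applying \eqref{eq:lip} to this difference gives
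\begin{equation}\label{eq:psi}
\Gamma(\psi_t)\le C\big(\epsilon+\sqrt{J\omega_t}\big).
\end{equation}

\paragraph{Step 4: using the margin.}
Let $\omega=\omega_{1/4}$ and $\omega'=\avg_i\Prob_i(|M-\frac34|\le3\kappa)$.
The event $\mathcal A_i=\{|\widehat M_i-\frac34|\le2\kappa\}$ satisfies
\[
\Prob_0(\mathcal A_i)\ge\omega_{3/4}/2,\qquad
\avg_i\Prob_i(\mathcal A_i)\le\omega'+1/k .
\]
By data processing and (F5),
$\big(\sqrt{\Prob_0(\mathcal A_i)}-\sqrt{\Prob_i(\mathcal A_i)}\big)^2
\le I(Z_i;\Sigma_i,O_i)$. It follows that
\begin{equation}\label{eq:transfer}
\omega_{3/4}\le4(\omega'+1/k+J).
\end{equation}
The function $\psi=(\psi_{1/4}+\psi_{3/4})/2$ satisfies, for all $u$,
\[
\one\{u<0\}\le\psi(u)-\tfrac12\one\{|u-\tfrac14|\le\kappa\},\qquad
\one\{u<1\}\ge\psi(u)+\tfrac12\one\{|u-\tfrac34|\le3\kappa\}.
\]
By \eqref{eq:psi} and \eqref{eq:transfer}, the left-hand side of the lemma is
therefore at most
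\[
\Gamma(\psi)-\frac{\omega+\omega'}2
\le C\epsilon+C\sqrt{J(\omega+\omega')}-\frac{\omega+\omega'}2
\le C\epsilon+\frac{C^2J}{2}.
\]
Since $\sigma^{-2}=1024\log(2k)$, this is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:race}}\label{sec:prRace}

Let $\phi(t)=(1-t)\phi+t\phi'$. The support of $P_{\phi(t)}$ is the same for
all $t\in(0,1)$, and we restrict attention to it. If it is a single word, $g$
is constant. Otherwise, put $\ell_\zeta=\frac{d}{dt}\log P_{\phi(t)}(\zeta)$. A
bit with mean $\sin^2\varphi$ has Fisher information $4$ with respect to
$\varphi\in(0,1]$, and a coordinate that vanishes on $(0,1)$ contributes
nothing. Hence
\[
\sum_\zeta P_{\phi(t)}(\zeta)\,\ell_\zeta^2=4\|\phi-\phi'\|^2 .
\]

For fixed clocks, $t\mapsto g(\phi(t))$ is continuous on $[0,1]$ and locally
Lipschitz on $(0,1)$. Consider a point where it is differentiable. Entries
equal to $0$ or $2$ have derivative zero. At most one entry $g_\zeta$ lies in
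$(0,2)$. Its derivative is $\ell_\zeta-\ell_{\zeta'}$, where $\zeta'$ maximizes
$\rho_{\zeta'}$ among the other words. Both $G_\zeta$ and $G_{\zeta'}$ are then
at least $-2$. So, for almost every $t$,
\[
\Big\|\frac d{dt}g(\phi(t))\Big\|^2
\le2\sum_\zeta\ell_\zeta^2\,\one\{G_\zeta(\phi(t))\ge-2\}.
\]
By \eqref{eq:race}, the expectation of the right-hand side is at most
$8e^2\|\phi-\phi'\|^2$. Integrate over $t$, and use the Cauchy--Schwarz
inequality and $8e^2<60$. \qed

\end{document}
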